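\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{Constraints Make Gradient Equilibrium Nonconvex:\\
Minimax Rates and Hardness under Local Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
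Gradient equilibrium (GEQ) asks an online learner to drive its average gradient to zero. For smooth, strongly convex losses, unconstrained gradient descent does so at rate $O(1/T)$ in every dimension. We show that confining the learner to a convex set makes the problem as hard as online \emph{nonconvex} optimization, even if every window of $H$ consecutive losses has its minimizer in the set. Zhang et al.\ recently reduced constrained GEQ (CGEQ) to no-regret learning within windows. We prove a converse. On every convex body in dimension $d\ge2$, and for condition numbers arbitrarily close to one, any CGEQ learner yields a low-regret learner for arbitrary smooth nonconvex losses in dimension $d-1$. The construction determines the smallest attainable long-run average gradient, and the smallest margin under which CGEQ is achievable. Both are $\Theta(H^{-1/(d+1)})$ with the usual gradient feedback, $\widetilde\Theta(H^{-1/2}+(qH)^{-1/(d-1)})$ with $q\ge2$ gradients per round, $\Theta(\min\{1,\sqrt{d/H}\})$ with full information, and $\Theta(1)$ without randomization. In high dimension, constant accuracy under a constant margin requires exponentially many gradients per window. It cannot be reached in polynomial time, even from explicit formulas for the losses, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.
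\end{abstract}
\clearpage
\setcounter{tocdepth}{2}
\tableofcontents
\clearpage

\section{Introduction}\label{sec:intro}

A learner who plays $x_1,x_2,\dots$ against losses with gradients $g_t=\nabla\ell_t$ reaches \emph{gradient equilibrium} (GEQ) \cite{AJT} if
\begin{equation}\label{eq:geq}
\frac{\|S_T\|}{T}\longrightarrow0,\qquad\text{where } S_T=\sum_{t=1}^Tg_t(x_t).
\end{equation}
Depending on the loss, \eqref{eq:geq} says that forecasts are unbiased or that quantiles have the right coverage. Much of its appeal is algorithmic. Gradient descent with a constant step size achieves it under mild conditions, with no randomization, one gradient per round, and no dependence on the dimension.

Constrained GEQ (CGEQ) \cite{DGT} asks for \eqref{eq:geq} while every $x_t$ stays in a convex set $C$. Zhang et al.\ \cite{ZZ} ask when the constraint changes what is achievable. They show that a feasible stationary point for the whole horizon is not enough, and propose \emph{local feasibility}: every window of $H$ consecutive losses has a stationary point in $C$. This condition suffices for convex losses in one dimension, but fails in a two-dimensional example. It suffices again when it holds with a margin $\gamma\ge R_H/H$. Here $R_H$ is the regret of a subroutine that plays against the \emph{directional losses} $x\mapsto\ip{u,g_t(x)}$ for $H$ rounds.

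Directional losses of convex functions need not be convex, so this subroutine can be very expensive. One might hope to avoid it. Each $\ell_t$ is convex, the stationary point of a window solves a convex program, and under strong convexity this point moves by only $O(1/H)$ when the window slides by one round. Existing results leave open whether a cheaper method can exploit this structure.

We show that none can. Our contributions are as follows.
\begin{enumerate}
\item We prove a converse to the reduction of \cite{ZZ}. After a fixed warm-up, any CGEQ learner in dimension $d$ minimizes regret against smooth nonconvex losses in dimension $d-1$ (Theorem~\ref{thm:necessary}). This holds on every convex body, even if the learner is only required to handle nearly isotropic losses that satisfy local feasibility with a margin on every sliding window.
\item We determine the minimax rates of CGEQ in the window length under four models of the learner (Theorem~\ref{thm:rates}). With the feedback that is standard in GEQ, a margin $\gamma$ permits CGEQ only for windows of length $(1/\gamma)^{d+1}$, up to a constant in the base, and such windows suffice.
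\item We show that CGEQ is intractable in high dimension, in gradient evaluations (Corollary~\ref{cor:queries}) and in running time (Theorem~\ref{thm:np}). Both results hold in a regime where an unrestricted learner succeeds within $O(d)$ rounds.
\end{enumerate}

\subsection{Related work}

\paragraph{GEQ.} Angelopoulos, Jordan and Tibshirani \cite{AJT} introduced GEQ, together with a constrained variant in which normal vectors of $C$ may be added to the gradients. Lee et al.\ \cite{LHJT} show that this variant, unconstrained GEQ and Blackwell approachability all reduce to one another. They also remark that randomizing over actions restores a minimax theorem but generally leads to intractable algorithms. Ding, Gibbs and Tibshirani \cite{DGT} introduced the stricter objective studied here, and solve it by lazy gradient descent under an inward flow condition. The closest work is \cite{ZZ}, whose feasibility conditions and block algorithm we use. Its impossibility result under local feasibility concerns a quarter disk, zero margin, and an adversary who sees the current action. The drift it exhibits is doubly exponentially small in $H$.

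\paragraph{Long-term constraints.} Mannor, Tsitsiklis and Yu \cite{MTY} show that a learner cannot compete with actions that are feasible only on average over the horizon. Liakopoulos et al.\ \cite{Liak} compete with actions that are feasible on every window. Those works study regret and constraint violation, whereas our objective is \eqref{eq:geq}.

\paragraph{Nonconvex online learning.} Lipschitz losses are well understood under full information \cite{MM,CGGG} and bandit feedback \cite{Kle,KSU}. Eldowa and Gaillard \cite{EG} obtain improved rates with two-point feedback, in a more general contextual setting. The standard lower bounds hide a small bump in the domain \cite{NY,KSU} and apply a change of measure \cite{ACFS}. We use these ideas and claim no novelty for the regret rates. Our contribution is to show that they govern a problem whose losses are all strongly convex.

\subsection{Organization}
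Section~\ref{sec:model} fixes the model. Section~\ref{sec:reductions} gives the two reductions and the embedding behind all our lower bounds. Section~\ref{sec:rates} states the minimax rates and the hardness results. Appendix~\ref{app:proofs} contains the proofs.

\section{CGEQ with Well-Conditioned Losses}\label{sec:model}

Throughout, $d\ge2$ and $k=d-1$. Norms are Euclidean, $\B^k$ is the closed unit ball of $\R^k$, and $B(x,r)$ is a closed ball. The set $C\subset\R^d$ is compact and convex with nonempty interior, scaled to have diameter at most $2$.

Fix any $\theta\in(0,1/6]$. Let $\cL_\theta$ be the class of differentiable $\ell:\R^d\to\R$ such that
\[
x\mapsto\nabla\ell(x)-x\ \text{ is $\theta$-Lipschitz},\qquad \|\nabla\ell(x)\|\le4\ \text{ for }x\in C.
\]
These losses are $(1-\theta)$-strongly convex and $(1+\theta)$-smooth. Without the constraint they are very easy. The iterates $x_{t+1}=x_t-g_t(x_t)$, started at $x_1\in C$, satisfy $\|x_{t+1}-x_1\|\le\theta\|x_t-x_1\|+4$. Hence
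\begin{equation}\label{eq:gd}
\|S_T\|=\|x_1-x_{T+1}\|\le5\qquad\text{for all }T.
\end{equation}

We impose both local feasibility conditions of \cite{ZZ}, in their sliding window form.

\begin{definition}[Feasible sequences]
Let $H\ge1$ and $\gamma\ge0$. A sequence $\ell_1,\ell_2,\dots\in\cL_\theta$ is \emph{$(H,\gamma)$-feasible} if every window $I$ of $H$ consecutive rounds satisfies
\begin{equation}\label{eq:feasible}
\min_{x\in C}\Big\|\sum_{t\in I}g_t(x)\Big\|=0
\qquad\text{and}\qquad
\sup_{\|u\|=1}\ \min_{x\in C}\ \sum_{t\in I}\ip{u,g_t(x)}\le-\gamma H.
\end{equation}
\end{definition}
For $\gamma=0$ the second condition follows from the first.

The learner knows $C,\theta,H,\gamma$, and chooses $x_t\in C$ before learning anything about $\ell_t$. The loss sequence is fixed in advance. We consider the following models $\mathsf M$.
\begin{itemize}
\item \textbf{Gradient feedback}: the learner may randomize, and observes $g_t(x_t)$.
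\item \textbf{$q$ gradients}: it also observes $g_t$ at $q-1$ adaptively chosen points of $\R^d$.
\item \textbf{Full information}: it may randomize, and observes the function $\ell_t$.
\item \textbf{Deterministic}: it observes the function $\ell_t$, but may not randomize.
\end{itemize}
The \emph{residual} of a learner is the supremum of $\limsup_{T}\E\|S_T\|/T$ over all $(H,\gamma)$-feasible sequences. We write $\Res_H^{\mathsf M}(\gamma)$ for the infimum of the residual over learners in model $\mathsf M$. Gradients are bounded, so a positive residual rules out \eqref{eq:geq} even in probability.

\section{Reductions between CGEQ and Nonconvex Learning}\label{sec:reductions}

In online nonconvex optimization, an algorithm chooses $y_1,\dots,y_n\in\B^k$ against a fixed sequence $f_1,\dots,f_n:\B^k\to\R$. Its regret is
\[
\E\sum_{i=1}^nf_i(y_i)-\min_{y\in\B^k}\sum_{i=1}^nf_i(y).
\]

\subsection{Nonconvex learning is sufficient}

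Convexity of $\ell_t$ makes $\ip{u,g_t(x)}$ nondecreasing along $u$. The subroutine in the block algorithm of \cite[Section 4.3]{ZZ} therefore only needs to search the boundary of $C$, which saves one dimension.

\begin{theorem}[From regret to CGEQ]\label{thm:sufficient}
Suppose an algorithm has regret at most $R_H$ over $H$ rounds against $1$-Lipschitz losses $f_i:\B^{d-1}\to[-\frac12,\frac12]$. Then there is a learner such that, on every $(H,\gamma)$-feasible sequence and for every $T$,
\[
\frac{\E\|S_T\|}{T}\le\Big[\frac{8R_H}{H}-\gamma\Big]_++4\sqrt{\frac HT}+\frac{4H}T .
\]
The learner evaluates one gradient for each loss value that the algorithm requests. The value at the algorithm's own action is computed from $g_t(x_t)$.
\end{theorem}

\subsection{Nonconvex learning is necessary}

Our main reduction shows that this one dimension is all that convexity saves. Call a function $f$ \emph{regular} if $|f|\le1$, $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz.

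\begin{theorem}[From CGEQ to regret]\label{thm:necessary}
For every $C$ and $\theta$ there is a constant $K$ with the following property. Let $m\ge1$ be an integer, $H\ge4m$, and $\gamma\le m^{-4}$. Any learner with residual at most $m^{-4}$ yields an algorithm with regret at most $Kn/m$ over $n=\lfloor H/(4m)\rfloor$ rounds, against every sequence of regular losses on $\B^{d-1}$.

The algorithm first runs the learner on a fixed finite sequence of losses. It then simulates one round of the learner per round. It answers each gradient query with one evaluation of $(f_i,\nabla f_i)$, and uses no randomness of its own.
\end{theorem}

Thus learners whose residual and required margin vanish as $H\to\infty$ give algorithms whose average regret vanishes.

\subsection{Embedding regret in a sliding window adversary}

Theorem~\ref{thm:necessary} and all our lower bounds come from one construction. Put $\beta=\theta/2$. Write points as $x=(s,y)\in\R\times\R^k$, and let $e=(1,0)$. We first need a loss whose derivative along $e$ vanishes on a whole patch of $\partial C$. On that patch, strong convexity gives the learner no guidance.

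\begin{lemma}[A flat patch]\label{lem:patch}
After a rigid motion placing $0$ on $\partial C$, there are a radius $r\in(0,1]$, a $\beta$-Lipschitz function $h:\R^k\to\R$ with $h(0)=0$, and a function $\ell_0:\R^d\to\R$ with the following properties, where $\Gamma(y)=(h(y),y)$.
\begin{enumerate}
\item[(i)] $C\subseteq\{s\ge h(y)\}$, and these two sets coincide within $B(0,r)$.
\item[(ii)] $\nabla\ell_0(x)-x$ is $\beta$-Lipschitz, and $\nabla\ell_0(\Gamma(y))=(0,y)$ for all $y\in\R^k$.
\end{enumerate}
For the unit ball one may take $r=\beta/2$ in every dimension.
\end{lemma}

Given integers $m\ge1$ and $H\ge4m$, set
\[
r_0=\frac r{50},\qquad \rho=\frac{r_0}m,\qquad n=\Big\lfloor\frac H{4m}\Big\rfloor,\qquad P=2H+\frac Hm,\qquad\tau_j=\lceil jP\rceil .
\]
Note that $H\le8mn$ and $P\le3H$. For $j\ge0$, \emph{episode} $j$ consists of the rounds $\tau_j+1,\dots,\tau_j+2n$.

\begin{definition}[Tasks]
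Let $0<A\le r_0n$. A \emph{task of height $A$} consists of functions $F_1,\dots,F_n:\R^d\to\R$ and a comparator $y^\star\in\rho\B^k$. Each $\nabla F_i$ must be $\beta$-Lipschitz and bounded in norm by $r_0$, and
\[
\Big\|\sum_{i\in J}\nabla F_i(\Gamma(y))\Big\|\le A\qquad\text{for every interval }J\subseteq[n]\text{ and every }y\in\rho\B^k.
\]
The \emph{trace} of $F_i$ is the function $y\mapsto\partial_sF_i(\Gamma(y))$. The regret of actions $(s_i,y_i)_{i\le n}$ on the task is
\[
\Reg=\sum_{i=1}^n\big[\partial_sF_i(\Gamma(y_i))-\partial_sF_i(\Gamma(y^\star))\big].
\]
\end{definition}
Neither the $F_i$ nor their traces need be convex.

\begin{theorem}[Embedding]\label{thm:embed}
Let $0\le\gamma\le r_0$. To every sequence of tasks of height $A$, indexed by $j\ge0$, one can assign an $(H,\gamma)$-feasible loss sequence with the following properties.
\begin{enumerate}
\item[(i)] The losses up to round $\tau_j$ depend only on the tasks before $j$. For $i\in[n]$, the loss $\ell_{\tau_j+i}$ is the $i$th function of task $j$ plus a function that depends on no task.
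\item[(ii)] Let $x_1,x_2,\dots\in\R^d$ be any actions, and let $\Reg_j$ be the regret of $x_{\tau_j+1},\dots,x_{\tau_j+n}$ on task $j$. Then for every $T$,
\[
\ip{e,S_T}\ge\sum_{j<\lfloor T/P\rfloor}\Reg_j-\frac{16A}{m}\cdot\frac TP-5\gamma T-n-2\sum_{t\le T}\dist(x_t,C).
\]
\end{enumerate}
\end{theorem}

The first half of an episode presents the task. The second half adds a linear term that makes $\Gamma(y^\star)$ stationary for the windows containing the episode. This term also subtracts the comparator's trace from $\ip{e,S_T}$, leaving the learner with its regret. Between episodes the learner cannot cancel this amount, because $\partial_s\ell_0\ge0$ on $C$.

The difficulty lies with windows that \emph{cut} an episode, meaning that they contain some but not all of its rounds. Their minimizers may leave $C$. An inward push of order $A$ restores feasibility, but one such push per episode would erase the regret. We therefore shift successive episodes by $H/m$ modulo $H$. A tiling of time by windows then cuts only about one episode in $m$, and $m$ episodes can share the cost of one push. The next lemma makes this precise.

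\begin{lemma}[Guard sequence]\label{lem:guard}
There are rational numbers $\psi_1,\psi_2,\dots$, depending only on $H$ and $m$, such that $|\psi_t|\le4/n$ and
\begin{enumerate}
\item[(i)] $\sum_{t\in I}\psi_t\in[0,2]$ for every window $I$, and this sum is at least $1$ if $I$ cuts an episode;
\item[(ii)] $\sum_{t\le T}\psi_t\le4+2T/(mP)$ for every $T$.
\end{enumerate}
\end{lemma}

We use the embedding in the following form. A family of tasks of height $A$ \emph{forces regret $R$} on a learner if every finite list of tasks from the family can be extended by one more on which the learner's expected regret is at least $R$. This is well defined by Theorem~\ref{thm:embed}(i).

\begin{corollary}\label{cor:force}
Let $\gamma\le r_0$, and suppose a family of tasks of height $A$ forces regret $R\ge16A/m$ on a learner. Then there is a single $(H,\gamma)$-feasible sequence on which
\[
\frac{\E\|S_T\|}T\ge\frac{R-16A/m}{3H}-5\gamma-\frac HT\qquad\text{for all }T\ge P.
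\]
For a given $T$, the hypothesis is needed only for lists of fewer than $\lfloor T/P\rfloor$ tasks.
\end{corollary}

\section{Rates and Hardness under Local Feasibility}\label{sec:rates}

\subsection{The minimax residual}

When the forced regret is a constant fraction of the height, Corollary~\ref{cor:force} applies with constant $m$ and loses only a constant factor. We construct such tasks in all four models.

\begin{theorem}[Minimax rates]\label{thm:rates}
For every $C$ and $\theta$ there is $c>0$ such that, for all $H\ge1$ and $\gamma\ge0$,
\[
c\,\eps_H^{\mathsf M}-5\gamma\ \le\ \Res_H^{\mathsf M}(\gamma)\ \le\ \big[K\eps_H^{\mathsf M}-\gamma\big]_+,
\]
where the rates are as follows.
\begin{center}
\upshape
\begin{tabular}{ll}
\toprule
Model $\mathsf M$ & Rate $\eps_H^{\mathsf M}$\\
\midrule
Gradient feedback & $H^{-1/(d+1)}$\\
$q\ge2$ gradients & $H^{-1/2}+(qH)^{-1/(d-1)}$\\
Full information & $\min\{1,\sqrt{d/H}\}$\\
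Deterministic & $1$\\
\bottomrule
\end{tabular}
\end{center}
The factor $K$ is a universal constant, multiplied by $\log^{3/2}(qH)$ in the second row. The constant $c$ depends only on $\theta$ and the radius $r$ of Lemma~\ref{lem:patch}. In particular, it is independent of $d$ for the unit ball.
\end{theorem}

The theorem has three consequences for the questions raised in \cite{ZZ}.
\begin{enumerate}
\item Local feasibility without a margin does not guarantee CGEQ on any convex body with $d\ge2$, for any window length or any learner. So the positive result for intervals in \cite[Section 4.1]{ZZ} extends to no other body.
\item The smallest margin that permits CGEQ has order $\eps_H^{\mathsf M}$, up to the logarithm in the second row. A margin of the order of the average regret is thus necessary for every algorithm.
\item Projected gradient descent, lazy gradient descent and follow-the-regularized-leader are deterministic. For each of them, a sufficiently small constant margin fails however long the window is.
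\end{enumerate}

\begin{remark}[Other protocols]
If the adversary sees $x_t$ before choosing $\ell_t$, as in \cite{ZZ}, the proof of the last row applies to randomized learners as well. If actions may leave $C$, the last term in Theorem~\ref{thm:embed}(ii) shows that the four lower bounds hold with $\|S_T\|$ replaced by $\|S_T\|+2\sum_{t\le T}\dist(x_t,C)$. Allowing a sublinear cumulative violation therefore does not help.
\end{remark}

\subsection{Hardness in high dimension}

Fix a constant margin and a constant accuracy. With full information and unlimited computation, Theorem~\ref{thm:sufficient} and Lemma~\ref{lem:regret} reach that accuracy with $H=O(d)$ and $T=O(d)$. The second row of Theorem~\ref{thm:rates} shows what it costs with a gradient oracle.

\begin{corollary}[Gradient complexity]\label{cor:queries}
Let $C$ be the unit ball. A learner with $q\ge2$ gradients per round and residual at most $\eps>0$ must have
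\[
qH\ge\Big(\frac{c}{\eps+5\gamma}\Big)^{d-1},
\]
where $c>0$ depends only on $\theta$.
\end{corollary}

The obstacle persists when the losses are not black boxes. Below, a \emph{formula} is built from coordinates and rational constants using $+$, $\times$ and $\max$.

\begin{theorem}[Computational hardness]\label{thm:np}
Let $C=\{(s,y)\in\B^d:s\ge0\}$. For every $\theta$ there is $\eps_0>0$, independent of $d$, with the following property. Let $H$ and $T$ be polynomially bounded in $d$, with $1/\eps_0\le H\le\eps_0T$. Suppose a randomized polynomial-time learner, which receives each loss as a formula after acting, guarantees $\E\|S_T\|/T\le\eps_0$ on every $(H,\eps_0)$-feasible sequence so presented. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.
\end{theorem}

On the very same sequences, unconstrained gradient descent satisfies \eqref{eq:gd}.

\begin{remark}[Scope]
Theorem~\ref{thm:sufficient} uses Lipschitz losses and Theorem~\ref{thm:necessary} uses regular ones. The latter reduction is nonuniform and loses a polynomial in the accuracy. Theorem~\ref{thm:rates} avoids this loss by applying the embedding directly. We do not claim that the transient term $\sqrt{H/T}$ is optimal, and we have not optimized constants. The lower bounds are worst-case over $\cL_\theta$. Structured families, such as those with inward flow \cite{DGT}, can be much easier.
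\end{remark}

\appendix
\section{Proofs of main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:sufficient}}
\begin{proof}
The map $E(y)=(\cos(\pi\|y\|),\ \sin(\pi\|y\|)\,y/\|y\|)$ is $\pi$-Lipschitz and takes $\B^k$ onto the unit sphere of $\R^d$. Fix $x_0\in C$, and let $\iota(y)$ be the projection of $x_0+2E(y)$ onto $C$. Then $\iota$ is $2\pi$-Lipschitz. Its image contains $\partial C$, because an outward normal ray from any boundary point meets the sphere of radius $2$ about $x_0$.

Split time into blocks of length $H$. At the start of block $j$, let $u=S_{(j-1)H}/\|S_{(j-1)H}\|$, or any unit vector if $S_{(j-1)H}=0$. Restart the algorithm on
\[
f_t(y)=\tfrac18\ip{u,g_t(\iota(y))}
\]
and play $x_t=\iota(y_t)$. These losses lie in $[-\frac12,\frac12]$, and they are $1$-Lipschitz since $2\pi(1+\theta)\le8$. Conditionally on the earlier blocks, they form a fixed sequence.

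Moving $x$ in direction $-u$ does not increase $\sum_t\ip{u,g_t(x)}$, so the minimum of this sum over $C$ is attained on $\partial C$. By \eqref{eq:feasible}, the conditional expectation of $\ip{u,S_{jH}-S_{(j-1)H}}$ is thus at most $\Delta=[8R_H-\gamma H]_+$. As in Blackwell's argument \cite{Bla}, the numbers $a_j=(\E\|S_{jH}\|^2)^{1/2}$ satisfy
\[
a_j^2\le a_{j-1}^2+2\Delta a_{j-1}+16H^2\le(a_{j-1}+\Delta)^2+16H^2.
\]
Induction gives $a_j\le j\Delta+4H\sqrt j$. An incomplete last block adds at most $4H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:patch}}

We use Wells' extension theorem \cite{Wel}, in the form of \cite[Theorem 3.4]{ALM}. Let $D\subseteq\R^d$, $V:D\to\R$, $G:D\to\R^d$ and $M>0$ satisfy, for all $a,b\in D$,
\begin{equation}\label{eq:wells}
V(b)\le V(a)+\tfrac12\ip{G(a)+G(b),b-a}+\tfrac M4\|a-b\|^2-\tfrac1{4M}\|G(a)-G(b)\|^2.
\end{equation}
Then $V$ extends to a function on $\R^d$ whose gradient is $M$-Lipschitz and equals $G$ on $D$.

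\begin{proof}
Take an interior point of $C$ and a nearest boundary point. An inscribed ball touches $\partial C$ there, so the supporting hyperplane there is unique. Move this boundary point to $0$, with inward normal $e$.

Call a halfspace \emph{shallow} if it has the form $\{s\ge b+\ip{a,y}\}$ with $\|a\|\le\beta$. Let $h(y)$ be the supremum of $b+\ip{a,y}$ over the shallow halfspaces containing $C$. These include $\{s\ge0\}$, and they all have $b\le0$. So $h$ is finite and $\beta$-Lipschitz, $h(0)=0$, and $C\subseteq\{s\ge h(y)\}$.

By compactness and uniqueness, inward unit normals at boundary points tend to $e$ as the points tend to $0$. Choose $r\le1$ so that every supporting halfspace at a point of $\partial C\cap B(0,r)$ is shallow. If $x\in B(0,r)\setminus C$, its projection onto $C$ lies in $B(0,r)$, and a supporting halfspace there excludes $x$. Hence $x\notin\{s\ge h(y)\}$, which proves (i). For the ball $B(e,1)$, the slope at a boundary point $(s,y)\in B(0,r)$ is $\|y\|/(1-s)\le r/(1-r)$, so $r=\beta/2$ works.

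For (ii), let $D=\Gamma(\R^k)$, $V(s,y)=-s^2/2$ and $G(s,y)=(-s,0)$. For $a,b\in D$ we have
\[
V(b)-V(a)=\tfrac12\ip{G(a)+G(b),b-a},\qquad\|G(a)-G(b)\|\le\beta\|a-b\|,
\]
the latter because $h$ is $\beta$-Lipschitz. Thus \eqref{eq:wells} holds with $M=\beta$. Extend $V$, and set $\ell_0(x)=\frac12\|x\|^2+V(x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:guard}}
\begin{proof}
Let $w=H/m\ge4n$, so that $P=(2m+1)w$. Let $\Lambda$ be the continuous function that equals $1$ on $[0,\frac34]$, vanishes outside $(-\frac14,1)$, and is linear on the two remaining intervals. Its integer translates sum to $1$. For real $t$, define
\[
\Phi(t)=\sum_{i,j\ge0}\Lambda\Big(\frac{t-jP-iH}{w}\Big),\qquad\Psi(t)=\Phi(t)+\Phi(t-H).
\]
Set $\psi_t=\Psi(t)-\Psi(t-1)$, which is an integer multiple of $1/H$.

\emph{Window sums.} Telescoping in $i$ gives
\[
\Phi(t)-\Phi(t-H)=\sum_{j\ge0}\Lambda\big((t-jP)/w\big)\in[0,1].
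\]
This equals $1$ for $t\in[\tau_j,\tau_j+2n]$, because $\tau_j+2n\le jP+1+w/2\le jP+3w/4$. The sum of $\psi$ over the window $(t-H,t]$ is
\[
[\Phi(t)-\Phi(t-H)]+[\Phi(t-H)-\Phi(t-2H)].
\]
If the window cuts episode $j$, then $t$ or $t-H$ lies in $[\tau_j,\tau_j+2n]$. This proves (i).

\emph{Growth.} Write $\Phi(t)=\sum_{l\in\mathbb Z}\nu(l)\Lambda(t/w-l)$, where $\nu(l)$ counts the pairs $i,j\ge0$ with $(2m+1)j+mi=l$. Equivalently, $\nu(l)$ counts the integers $0\le j\le l/(2m+1)$ with $j\equiv l\pmod m$. Therefore
\[
\Big|\nu(l)-\frac{[l]_+}{m(2m+1)}\Big|\le1.
\]
Since $\nu$ is integer valued, $|\nu(l+1)-\nu(l)|\le2$. The function $\Phi$ passes linearly from $\nu(l)$ to $\nu(l+1)$ over an interval of length $w/4$, and is constant between such intervals. So it is $(8/w)$-Lipschitz, which gives $|\psi_t|\le16/w\le4/n$. The same estimate on $\nu$ gives $\Phi(T)\le2+T/(mP)$. Finally, $\sum_{t\le T}\psi_t\le\Psi(T)\le2\Phi(T)$, which proves (ii).
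\end{proof}

\subsection{Proofs of Theorem~\ref{thm:embed} and Corollary~\ref{cor:force}}
\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Let task $j$ be $(F_1,\dots,F_n;y^\star)$, and put $G=\sum_{i=1}^n\nabla F_i(\Gamma(y^\star))$. For $i\in[n]$ define
\[
U_{\tau_j+i}=F_i,\qquad U_{\tau_j+n+i}(x)=-\frac1n\big\langle H\cdot(0,y^\star)+G,\ x\big\rangle .
\]
Set $U_t=0$ outside episodes. The losses are
\begin{equation}\label{eq:losses}
\ell_t(x)=\ell_0(x)-(8A\psi_t+5\gamma)\,s+U_t(x).
\end{equation}
Property (i) is immediate.

\emph{Membership in $\cL_\theta$.} The map $g_t(x)-x$ is Lipschitz with constant $2\beta=\theta$. Since $\nabla\ell_0(0)=0$, we have $\|\nabla\ell_0\|\le2(1+\beta)<3$ on $C$. Moreover,
\[
|8A\psi_t+5\gamma|\le37r_0,\qquad\|\nabla U_t\|\le\max\{r_0,(H\rho+A)/n\}\le9r_0.
\]
As $46r_0\le1$, we obtain $\|g_t\|\le4$ on $C$.

\emph{Feasibility.} Fix a window $I$ and let $\bar g=\frac1H\sum_{t\in I}g_t$. Consecutive episodes are at least $2H$ rounds apart, so $I$ meets at most one. Let $J\subseteq[n]$ index the rounds of the first half of that episode that lie in $I$. Let $\lambda\in[0,1]$ be the fraction of its second half that lies in $I$. If $I$ meets no episode, take any task, $J=\varnothing$ and $\lambda=0$.

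Let $z=\Gamma(\lambda y^\star)$. By Lemma~\ref{lem:patch}(ii), $\nabla\ell_0(z)=(0,\lambda y^\star)$, which cancels the corresponding part of the linear terms. Hence $\bar g(z)=-ae+\xi$, where
\[
a=\frac{8A}H\sum_{t\in I}\psi_t+5\gamma,\qquad\xi=\frac1H\Big(\sum_{i\in J}\nabla F_i(z)-\lambda G\Big).
\]
By Lemma~\ref{lem:guard}, $5\gamma\le a\le9r_0$. If $I$ cuts no episode, then $(J,\lambda)$ is $(\varnothing,0)$ or $([n],1)$, and $\xi=0$. If $I$ cuts an episode, then $\|\xi\|\le2A/H$ and $a\ge8A/H$. In both cases $\|\xi\|\le a/4$.

By strong convexity $\bar g$ has a unique zero $x_I=z+v$ in $\R^d$. Since $\bar g(x)-x$ is $\theta$-Lipschitz,
\[
v=ae-\xi-\zeta\qquad\text{for some $\zeta$ with }\|\zeta\|\le\theta\|v\|.
\]
Thus $\|v\|\le\frac54a/(1-\theta)\le\frac32a$. It follows that $\|\zeta\|\le a/4$ and $\|v-ae\|\le a/2$.

Every point $x=(s,y)$ of $B(x_I,a/4)$ is therefore within $3a/4$ of $z+ae$. So
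\[
s-h(y)\ge a-\tfrac34a-\tfrac34\beta a\ge0,\qquad\|x\|\le\|z\|+2a\le20r_0\le r.
\]
By Lemma~\ref{lem:patch}(i), $B(x_I,a/4)\subseteq C$. This gives the first condition in \eqref{eq:feasible}. The second follows from strong convexity: for every unit vector $u$,
\[
\ip{u,\bar g(x_I-\tfrac a4u)}\le-(1-\theta)\tfrac a4\le-\tfrac a5\le-\gamma.
\]

\emph{Drift.} Let $x=(s,y)$ be arbitrary. The function $\partial_s\ell_t$ is nondecreasing and $(1+\theta)$-Lipschitz in $s$. The function $h(y)-s$ is $(1+\beta)$-Lipschitz and nonpositive on $C$. Consequently
\begin{align*}
\ip{e,g_t(x)}&\ge\partial_s\ell_t(\Gamma(y))-(1+\theta)[h(y)-s]_+\\
&\ge\partial_sU_t(\Gamma(y))-8A\psi_t-5\gamma-2\dist(x,C).
\end{align*}
Apply this at $x_t$ and sum over $t\le T$. Each episode $j<\lfloor T/P\rfloor$ is complete by round $T$. Its second half contributes $-\ip{e,G}$ to the sum of the $\partial_sU_t$, so the whole episode contributes exactly $\Reg_j$. At most one further episode has begun. It contributes at least $-2r_0n$, because $|\partial_sU_t|\le r_0$. Lemma~\ref{lem:guard}(ii) gives $8A\sum_{t\le T}\psi_t\le32A+16AT/(mP)$. Since $32A+2r_0n\le34r_0n\le n$, property (ii) follows.
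\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:force}]
Choose the tasks one after another so that $\E\Reg_j\ge R$ for each $j$. These choices depend on the learner's strategy but not on its realized coins. Regret on a task never exceeds $2r_0n$, so $R\le n$. Theorem~\ref{thm:embed}(ii) now gives
\[
\E\|S_T\|\ge\Big(\frac TP-1\Big)R-\frac{16AT}{mP}-5\gamma T-n\ge\frac TP\Big(R-\frac{16A}m\Big)-5\gamma T-2n.
\]
It remains to use $P\le3H$ and $2n\le H$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

Let $\sigma$ be the odd function with $\sigma'(s)=\min\{1,[2-|s|]_+\}$. Then $\sigma(s)=s$ on $[-1,1]$, $|\sigma|\le\sigma(2)=\frac32$, and $\sigma'$ is $1$-Lipschitz. If $f$ is regular on $\R^k$, the two components of the gradient $(\sigma'(s)f(y),\sigma(s)\nabla f(y))$ are Lipschitz with constants $\sqrt2$ and $\sqrt{13}/2$. Hence
\begin{equation}\label{eq:product}
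\nabla\big(\sigma(s)f(y)\big)\text{ is $3$-Lipschitz and has norm at most }2.
\end{equation}

\begin{proof}
We may assume $\gamma\le r_0$. Otherwise $m<r_0^{-1/4}$, and the claim is trivial for $K\ge2r_0^{-1/4}$.

The map $\phi(y)=2y/(1+\|y\|^2)$ takes $\R^k$ into $\B^k$, and takes $\B^k$ onto itself. Its derivative has operator norm at most $2$ and is Lipschitz with a universal constant. So there is a universal $K_0\ge2$ such that $\rho^2f(\phi(y/\rho))/K_0$ is regular on $\R^k$ whenever $f$ is regular on $\B^k$.

Given regular $f_1,\dots,f_n$, define
\[
F_i(s,y)=\eta\,\sigma(s)f_i(\phi(y/\rho)),\qquad\eta=\frac{\beta\rho^2}{3K_0}.
\]
Choose $y^\star\in\rho\B^k$ so that $\phi(y^\star/\rho)$ minimizes $\sum_if_i$. By \eqref{eq:product}, $\nabla F_i$ is $\beta$-Lipschitz. Its norm is at most $\eta(1+2|\sigma(s)|/\rho)$. This is at most $r_0$ everywhere. It is at most $2\eta$ on $\Gamma(\rho\B^k)$, where $|s|\le\beta\rho$. We thus obtain a family of tasks of height $A=2\eta n$.

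For $(s,y)\in C$ we have $|h(y)|\le2\beta\le1$, so the trace of $F_i$ at $y$ is $\eta f_i(\phi(y/\rho))$. The same holds at $y^\star$. Regret on the task is therefore $\eta$ times the regret of the points $\phi(y_i/\rho)$ against $f_1,\dots,f_n$.

Let $R=18Hm^{-4}+17A/m$. If the family forced regret $R$, Corollary~\ref{cor:force} would give a residual larger than $6m^{-4}-5\gamma\ge m^{-4}$. So there is a finite list of tasks after which \emph{every} task in the family has expected regret below $R$.

The algorithm runs the learner on the losses of this list, up to the start of the next episode. It then presents $f_1,\dots,f_n$ through \eqref{eq:losses}, and plays $\phi(y_i/\rho)$ when the learner plays $(s_i,y_i)$. By Theorem~\ref{thm:embed}(i), this requires neither $y^\star$ nor any future $f_i$. Its regret is at most
\[
\frac R\eta\le\Big(\frac{432K_0}{\beta r_0^2}+34\Big)\frac nm.\qedhere
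\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:sufficient} and Lemma~\ref{lem:regret} below, with the trivial bound $R_H\le H$ in the deterministic model.

For the lower bounds, take $c\le r_0$, so that we may assume $\gamma\le r_0$. Fix $m=6400$ and suppose for now that $H\ge4m$. In each model we exhibit tasks of some height $A$ that force regret $A/200$. Corollary~\ref{cor:force} then bounds the residual below by
\begin{equation}\label{eq:master}
\frac{A}{1200H}-5\gamma\ \ge\ \frac{1}{9600m}\cdot\frac An-5\gamma .
\end{equation}
Fix a learner and any list of earlier tasks. By Theorem~\ref{thm:embed}(i), in the first half of the next episode the learner's feedback is equivalent to feedback of the same type about the $F_i$. It suffices to find a random task, independent of the learner's coins, with expected regret at least $A/200$. Some realization of it then has the same property.

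\paragraph{Wells.} The function $\chi(y)=\frac18[1-\|y\|^2]_+^2$ is regular. For $v\in\rho\B^k$ and $0<\delta\le\rho$, let
\[
W_v(s,y)=-\frac{\beta\delta^2}3\,\sigma\Big(\frac{s-h(v)}\delta\Big)\chi\Big(\frac{y-v}\delta\Big).
\]
By \eqref{eq:product}, $\nabla W_v$ is $\beta$-Lipschitz and has norm at most $\beta\delta$. Say that $(s,y)$ \emph{visits} $v$ if $\|y-v\|<\delta$. At all other points, $W_v$ and $\nabla W_v$ vanish.

When $\|y-v\|<\delta$ we have $|h(y)-h(v)|\le\delta$. So the trace of $W_v$ is $-\frac{\beta\delta}3\chi((y-v)/\delta)$. It is nonpositive and has minimum $-\beta\delta/24$ at $v$. By a volume argument, $\rho\B^k$ contains at least $(\rho/2\delta)^k$ centers at mutual distance at least $2\delta$. No point visits two of them.

\paragraph{Deterministic learners.} Take $\delta=\rho$ and two antipodal centers of norm $\rho$. In round $i$, let $F_i=W_v$ for a center $v$ that the learner's action does not visit. Let $y^\star$ be the center used more often. The height is $A=\beta\delta n$, and the regret is at least $(n/2)\beta\delta/24=A/48$. Here $A/n=\beta\rho$ is a constant.

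\paragraph{$q$ gradients.} Take $\delta=\frac\rho2(2qn)^{-1/k}$ and $2qn$ separated centers. Draw one center $v$ uniformly, and set $F_i=W_v$ for all $i$ and $y^\star=v$. The height is $A=\beta\delta n$, and the regret is nonnegative.

Fix the learner's coins and run it with all $F_i=0$. Its actions and queries visit at most $qn$ centers. With probability at least $\frac12$, the center $v$ is not among them. In that case the true run is identical, and its regret is $A/24$. So the expected regret is at least $A/48$, while $A/n\ge\frac14\beta\rho\,(qH)^{-1/k}$. The other term $H^{-1/2}$ in the rate follows from the next case.

\paragraph{Full information.} Take $\delta=\rho/22$ and $11^k$ separated centers. Let $p=\min\{k,n\}$ and
\[
b=\Big\lceil\frac p2\sqrt{\lfloor n/p\rfloor}\Big\rceil\in\big[\sqrt{pn/8},\ n\big].
\]
At each center $v$, run an independent simple random walk for $n$ steps, stopped on reaching $\pm b$. Let $\epsilon_{i,v}\in\{-1,0,1\}$ be its increments, and set $F_i=\sum_v\epsilon_{i,v}W_v$. The wells do not overlap, so $\nabla F_i$ is still $\beta$-Lipschitz and bounded by $\beta\delta$. The height is $A=2b\beta\delta$. The increments are martingale differences, so the learner's expected total trace is zero.

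By the Paley--Zygmund inequality, a sum of $l$ independent signs is at least $\sqrt l/2$ with probability at least $3/32$. Split the $n$ steps into $p$ groups, each of length at least $\lfloor n/p\rfloor$. This shows that an unstopped walk ends at or above $b$ with probability at least $(3/32)^p\ge11^{-k}$. By symmetry, the stopped walk ends at $+b$ with half the probability of reaching $\pm b$, and hence also with probability at least $11^{-k}$.

With probability at least $\frac12$, some walk therefore ends at $+b$, and we let $y^\star$ be its center. Otherwise let $y^\star$ be a point of $\rho\B^k$ outside all the open balls of radius $\delta$ about the centers. Such a point exists by connectedness. The expected regret is at least $b\beta\delta/48=A/96$, and $A/n$ is at least a constant times $\min\{1,\sqrt{d/H}\}$.

\paragraph{Gradient feedback.} Assume for now that $n\ge(128m/\beta)^6$. Take $N$ separated centers, where
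\[
\delta=\frac\rho{64}\,n^{-1/(k+2)},\qquad N=\big\lceil32^kn^{k/(k+2)}\big\rceil,\qquad M=\Big\lfloor\frac{8n}N\Big\rfloor\le\frac n2,\qquad\varsigma=\frac{r_0}{2\sqrt d}.
\]
Let $Z_1,\dots,Z_n\in\R^d$ be independent with density $\varphi^2$, where
\[
\varphi(z)=\prod_{l=1}^d\varsigma^{-1/2}\cos\Big(\frac{\pi z_l}{2\varsigma}\Big)\mathbf 1\{|z_l|\le\varsigma\}.
\]
They have mean zero and norm at most $r_0/2$. For a center $v$, consider $F_i(x)=W_v(x)+\ip{Z_i,x}$ and $y^\star=v$. The linear terms cancel in the regret. So if the learner visits $v$ in $n_v$ rounds,
\begin{equation}\label{eq:visits}
\Reg\ge(n-n_v)\beta\delta/24\ge0.
\end{equation}

The function $\varphi$ is Lipschitz. For any shift $\mu$,
\[
\int(\varphi(z-\mu)-\varphi(z))^2\,dz\le\int\ip{\mu,\nabla\varphi(z)}^2\,dz=\frac{\pi^2\|\mu\|^2}{4\varsigma^2}.
\]
When $\|\mu\|\le\beta\delta$, the Hellinger affinity $\int\varphi(z-\mu)\varphi(z)\,dz$ is thus at least $1-\alpha$, where $\alpha=2\beta^2\delta^2/\varsigma^2$. Our choices give
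\[
M\alpha\le\frac{64d}{32^k}\Big(\frac{\beta\rho}{64r_0}\Big)^2\le\frac1{128}.
\]

Let $\mathbb P_v$ be the law of the learner's coins and observations, and let $\mathbb P_0$ be this law without a well. Let $\mathbb P_v'$ be the law when the well is removed after the $M$th visit to $v$. The event $\{n_v\le M\}$ has the same probability under $\mathbb P_v$ and $\mathbb P_v'$, because the two runs agree until visit $M+1$ is made.

Given any history, the next observation has the same law under $\mathbb P_v'$ and $\mathbb P_0$, except on the first $M$ visits. On those visits the two laws have affinity at least $1-\alpha$. Integrating out the observations from last to first, $\mathbb P_v'$ and $\mathbb P_0$ have affinity at least $(1-\alpha)^M\ge1-M\alpha$. Their total variation distance is therefore at most $\sqrt{2M\alpha}\le\frac18$.

Since $\sum_vn_v\le n$, some center has $\mathbb P_0(n_v>M)\le n/(N(M+1))\le\frac18$. For this center, $\mathbb P_v(n_v\le n/2)\ge\frac34$.

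It remains to control the height. Kolmogorov's maximal inequality gives
\[
\Pr\Big(\max_{i\le n}\|Z_1+\dots+Z_i\|>\frac{\beta\delta n}2\Big)\le\frac{r_0^2}{\beta^2\delta^2n}=\frac{(64m/\beta)^2}{n^{k/(k+2)}}\le\frac14 .
\]
Outside this event we have a task of height $A=2\beta\delta n$. With probability at least $\frac12$, we have such a task and also $n_v\le n/2$. By \eqref{eq:visits}, some fixed noise sequence therefore gives a task of height $A$ with expected regret at least $\beta\delta n/96=A/192$. Finally, $A/n\ge\frac1{32}\beta\rho\,H^{-1/(d+1)}$.

\paragraph{Short windows.} By \eqref{eq:master}, all four lower bounds now hold for $H\ge H_0$, where the integer $H_0$ depends only on $\theta$. Averaging consecutive groups of $H_0$ losses turns an $(H_0H,\gamma)$-feasible sequence into an $(H,\gamma)$-feasible one. A learner that observes whole losses can form these averages and repeat each action $H_0$ times. Hence
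\[
\Res_H^{\mathsf M}(\gamma)\ge\Res_{H_0H}^{\mathsf M}(\gamma)
\]
in the deterministic and full-information models. This extends their lower bounds to all $H$, after decreasing $c$. In the other two models the rate is at most $2$, so for $H<H_0$ the claim follows from the full-information bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

We use the following result of Berman and Karpinski \cite{BK}. For some constant $\alpha_0>0$, it is $\mathsf{NP}$-hard to estimate within $\alpha_0$ the largest fraction $\mathrm{opt}(\mathcal G)$ of edges in a cut of a $3$-regular graph $\mathcal G$.

\begin{proof}
Decreasing $\theta$ if necessary, assume that it is rational. For the half ball, Lemma~\ref{lem:patch} holds with $h=0$, $r=1$ and $\ell_0(x)=\frac12\|x\|^2$.

Let $\mathcal G$ be $3$-regular on $k$ vertices, with edge set $\mathcal E$ of size $3k/2$. Put $\omega=\frac23\sigma$, with $\sigma$ as in Appendix~\ref{app:necessary}, and $\lambda=2\lceil\sqrt k\rceil\le4\sqrt k$. Define
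\[
f_{\mathcal G}(y)=\frac1{64|\mathcal E|}\sum_{\{a,b\}\in\mathcal E}\omega(\lambda y_a)\,\omega(\lambda y_b)=\frac{1-2\operatorname{cut}(y)}{64}.
\]
Here $\operatorname{cut}(y)$ is the expected fraction of edges cut by independent signs with means $\omega(\lambda y_a)\in[-1,1]$. Thus $\operatorname{cut}(y)\le\mathrm{opt}(\mathcal G)$ on all of $\R^k$. Equality holds at some $y_{\mathcal G}\in\{\pm2/\lambda\}^k\subset\B^k$.

Each partial derivative of $64f_{\mathcal G}$ is at most $2\lambda/k$ in absolute value, so its gradient has norm at most $8$. This gradient is Lipschitz, and almost everywhere the Hessian has absolute row sums at most $4\lambda^2/k\le64$. Hence $f_{\mathcal G}$ is regular.

Let $\eta=\beta\rho^2/3$. Associate with $\mathcal G$ the task
\[
F_1=\dots=F_n=\eta\,\sigma(s)f_{\mathcal G}(y/\rho),\qquad y^\star=\rho\,y_{\mathcal G}.
\]
By \eqref{eq:product} the gradients are $\beta$-Lipschitz, and their norm is at most $\beta\rho\le r_0$. On $\{s=0\}$ they equal $\eta f_{\mathcal G}(y/\rho)\,e$. So the task has height $A=\eta n$, and
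\[
\Reg=\frac\eta{32}\sum_{i=1}^n\big[\mathrm{opt}(\mathcal G)-\operatorname{cut}(y_i/\rho)\big].
\]

Choose $m$, and then a rational $0<\eps_0\le\min\{r_0,1/(4m)\}$, so that
\[
32\Big(\frac{168m\eps_0}\eta+\frac{17}m\Big)\le\frac{\alpha_0}3.
\]
These choices do not depend on $d$, and they ensure $H\ge4m$ and $T\ge P$. Take $\gamma=\eps_0$ and $R=21H\eps_0+17A/m$. Since
\[
\sigma(s)=\tfrac12\big([s+2]_+^2-[s+1]_+^2-[s-1]_+^2+[s-2]_+^2\big)-\tfrac32,
\]
every loss in \eqref{eq:losses} has a formula of size polynomial in $d$.

Suppose every list of fewer than $\lfloor T/P\rfloor$ of these tasks had an extension with expected regret at least $R$. Corollary~\ref{cor:force} would give $\E\|S_T\|/T>7\eps_0-5\eps_0-\eps_0=\eps_0$, a contradiction. So after some such list, every graph $\mathcal G$ on $k$ vertices satisfies
\[
\E\,\frac1n\sum_{i=1}^n\big[\mathrm{opt}(\mathcal G)-\operatorname{cut}(y_i/\rho)\big]\le\frac{32R}{\eta n}\le\frac{\alpha_0}3.
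\]

This list, including its comparators, depends only on $k$ and has polynomial size. Use it as advice, together with $H$ and $T$. On input $\mathcal G$, run the learner through the list and through the first half of the next episode. This does not require $y_{\mathcal G}$. Output $\max_i\operatorname{cut}(y_i/\rho)$. The output never exceeds $\mathrm{opt}(\mathcal G)$, and by Markov's inequality it is within $\alpha_0$ of $\mathrm{opt}(\mathcal G)$ with probability at least $\frac23$. Amplifying by repetition and fixing the coins gives polynomial-size circuits for an $\mathsf{NP}$-hard problem.
\end{proof}

\subsection{Regret bounds for Lipschitz losses}

The following bounds rest on known discretization and chaining ideas \cite{Kle,CGGG,EG}. We include a proof to track the dependence on $k$ and $q$.

\begin{lemma}\label{lem:regret}
For $1$-Lipschitz losses $f_t:\B^k\to[-\frac12,\frac12]$, the following average regrets $R_H/H$ are attainable, with universal constants:
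\begin{enumerate}
\item[(i)] $O(\sqrt{k/H})$ with full information;
\item[(ii)] $O(H^{-1/(k+2)})$ when only $f_t(y_t)$ is observed;
\item[(iii)] $O\big(\log^{3/2}(qH)\,(H^{-1/2}+(qH)^{-1/k})\big)$ when $f_t$ is observed at $y_t$ and at $q-1\ge1$ other points.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_0=\{0\}$. For $1\le j\le J$, let $V_j$ be a maximal $2^{-j}$-separated subset of $\B^k$, so that $|V_j|\le(3\cdot2^j)^k$. Join each point of $V_{j+1}$ to a nearest point of $V_j$, and discard nodes with no descendant in $V_J$. In the resulting tree, each node has at most $5^k$ children. Each leaf $v$ is within $\delta_j=2^{1-j}$ of its ancestor $v^j$ at level $j$. Put $Q=3\cdot2^J$. Restricting the comparator to the leaves costs at most $3/Q$ per round.

We use two standard bounds for exponential weights on $N$ experts \cite{CL}. If each round's losses lie in an interval of length $L$, the regret is at most $L\sqrt{H\log N}$. For nonnegative losses $\hat f_t$ and learning rate $\eta$, it is at most $\eta^{-1}\log N+\frac\eta2\sum_t\sum_vp_t(v)\hat f_t(v)^2$, where $p_t$ are the weights.

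(i) Each internal node runs exponential weights over its children, and thereby defines a distribution on the leaves below it. The loss of a child is the expected loss of its distribution. For a node at level $j$, these losses lie in an interval of length $2\delta_j$. Summing the regrets along the path to the best leaf gives $\sum_j2\delta_j\sqrt{Hk\log5}=O(\sqrt{kH})$. Take $Q\ge H$.

(ii) Adversarial bandits with $N$ arms admit regret $O(\sqrt{HN})$ against fixed loss sequences \cite{AB}. Use the leaves as arms, with $Q\le H^{1/(k+2)}<2Q$. The average regret is $O(\sqrt{Q^k/H}+1/Q)=O(H^{-1/(k+2)})$. If no such $Q$ exists, then $H^{1/(k+2)}<6$ and the bound is trivial.

(iii) Run exponential weights over the leaves. Fix a round, with loss $f$ and weights $p$, and write $p(v^j)$ for the total weight below $v^j$. Draw $X\sim p$ and an independent uniform level $j\in\{0,\dots,J-1\}$. Two evaluations give $D=f(X)-f(X^j)\in[-\delta_j,\delta_j]$. Define
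\[
\hat f(v)=J\Big[(\delta_j+D)\frac{\mathbf 1\{v^{j+1}=X^{j+1}\}}{p(v^{j+1})}+(\delta_j-D)\frac{\mathbf 1\{v^j=X^j\}}{p(v^j)}\Big]\ge0.
\]
With $\mu_j(v)=\E[f(X)\mid X^j=v^j]$, we get
\[
\E\hat f(v)=\sum_{j<J}\big(2\delta_j+\mu_{j+1}(v)-\mu_j(v)\big)=f(v)-\E f(X)+2\sum_{j<J}\delta_j.
\]
This is at most $9$, and it differs from $f(v)$ by a quantity independent of $v$. Conditionally on $j$,
\[
\E\sum_vp(v)\hat f(v)^2\le8J^2\delta_j^2\big(|V_{j+1}|+|V_j|\big)\le2304J^2(3\cdot2^{j+1})^{k-2}\le2304J^2(1+Q^{k-2}).
\]
Average $\lfloor q/2\rfloor$ independent copies of $\hat f$, and play the point $X$ of the first copy. The weighted second moment of the average is $O(J^2(1+Q^{k-2}/q))$. With the best learning rate, the average regret is
\[
O\bigg(J\sqrt{k\log Q}\,\sqrt{\frac1H+\frac{Q^{k-2}}{qH}}+\frac1Q\bigg).
\]
Choose $Q\le(qH)^{1/k}<2Q$. Then $Q^{k-2}/(qH)\le Q^{-2}$, and both $J$ and $k\log Q$ are $O(\log(qH))$, which gives the claim. If $(qH)^{1/k}<6$, the bound is trivial.
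\end{proof}

\end{document}
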